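# Nearest patch iterated conditional modes: a consistent deterministic resampling of non causal random fields on a fixed rectangle

Claude

*Autonomous unpublished manuscript*

## Abstract

We study the deterministic form of the non causal resampling scheme for textures, in which each pixel in turn is replaced by the center of the best matching patch of the sample. The sample is a Markov random field with values in $[0,1]$ and a positive Lipschitz local conditional density; no mixing is assumed. The synthesized rectangle has at least two pixels, and it stays fixed, together with its boundary condition, as the sample grows. From an initial image independent of the sample, the probability that the algorithm reaches a fixed point tends to zero. The uniform law on the cycle it does reach converges in probability to the true conditional law of the field. We also show that the cycles of bounded period converge to a Poisson process, whose intensity on fixed points is Besag's pseudo-likelihood.

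## 1 Introduction

Nonparametric texture synthesis produces a new image by copying pixels from a sample, according to the similarity of their neighborhoods. The methods of Efros and Leung (1999) [4] and Wei and Levoy (2000) [16] fill in the pixels one after another. The method of Paget and Longstaff (1998) [12] is non causal: it compares full neighborhoods and visits each pixel many times.

The statistical theory of these methods rests on kernel estimation. Levina and Bickel (2006) [10] proved consistency for a causal scheme. Truquet [14] ran a Gibbs sampler with kernel estimates of the one point conditional distributions. For mixing fields, he showed that its invariant law on a fixed rectangle is consistent. The later version [15] studies consistency under Dobrushin's condition.

The simulations of [14] also use a deterministic variant, modeled on Besag's iterated conditional modes (ICM) [2], which always selects the best matching patch. The usual ICM climbs to a local maximum of a joint density. Truquet points out that no joint law is available here, but reports that the variant performs as well as the random algorithm.

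The goal of this paper is to answer the following question: *where does this deterministic algorithm end, and which law does it produce?* For a fixed rectangle and a sample satisfying assumption (H) below, we find that it behaves as a sampler. Its fixed points are few and do not concentrate at the modes of the true law, and an orbit started independently of the sample misses them. That orbit ends on a long cycle, and all long cycles are approximately distributed according to the true law.

Given the sample, each update is a Dirac mass, at total variation distance one from the true conditional distribution. Hence neither the arguments of [10, 14, 15] nor perturbation bounds for Gibbs samplers such as [11] apply. Deterministic Gibbs samplers have been designed on purpose, for instance by herding [3], but they use the true conditional distributions and auxiliary variables.

The closest results we know concern random mappings [5] and cellular automata with a uniformly random rule. For the latter, Gravner and Liu [6] proved a Poisson limit for the number of periodic solutions with given periods. Our Theorem 3 is an analogue of their result, and we share their idea of comparing the number of values in a pattern with the number of rule entries it uses. Their limit theorem for the longest cycle [7] requires the neighborhood to cover the whole spatial period. Here the rectangle may be much larger than the neighborhood, so an orbit can use the same entry many times without closing. The entries are also dependent, because patches overlap. To our knowledge, Theorems 1, 2 and 4 have no earlier counterpart in this situation.

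Section 2 describes the algorithm and states the results. Section 3 contains the proofs concerning cycles. Section 4 studies their basins and completes the proof of consistency.

## 2 The nearest patch algorithm

### 2.1 Principle

Let $S=[0,1]$, let $X=\{X_s,\ s\in\mathbb Z^2\}$ be an $S$-valued random field, and let $q\ge1$ be an integer. We use the following notations:

- $\mathcal N=\{j\in\mathbb Z^2:0<\|j\|_\infty\le q\}$ and $v=|\mathcal N|$.
- $Y_s=(X_{s+j})_{j\in\mathcal N}$ is the *patch* at $s$, and $X_s$ is its *label*.
- $I\subset\mathbb Z^2$ is any deterministic set of $n$ *addresses*. We observe $(X_s,Y_s)$ for $s\in I$.
- $R$ is a fixed rectangle with $d\ge2$ sites, and $z$ is a fixed boundary condition on $(R+\mathcal N)\setminus R$. An *image* is an element of $S^R$, completed by $z$.

**The ICM algorithm.** One sweep visits the sites $t\in R$ in the lexicographic order $\prec$. At each site:

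1. Form the *query* $y=(x_{t+j})_{j\in\mathcal N}$ from the current image.
2. Find $s\in I$ minimizing the Euclidean distance $\|Y_s-y\|$, breaking ties by a fixed order on $\mathbb Z^2$.
3. Replace $x_t$ by $X_s$.

A sweep is a map $\Phi:S^R\to S^R$ determined by the sample. It takes finitely many values, so the orbit of any image $x$ ends on a cycle. Let $\tau(x)$ be the period of this cycle and $\pi_x$ the uniform law on it. Thus
$$\pi_x(g)=\lim_{k\to\infty}\frac1k\sum_{i<k}g(\Phi^ix).$$

### 2.2 Consistency results

We make one assumption on the field.

**(H)** There is a positive Lipschitz function $f$ on $S\times S^{\mathcal N}$ such that, for every $s$, the law of $X_s$ given all the other variables has density $f(\cdot\mid Y_s)$.

Let $P$ be the transition kernel of one sweep of the exact Gibbs sampler, which draws $x_t$ from $f(\cdot\mid y)$. Its density $p(x,x')$ is bounded above and below. Its unique invariant law $\mu$ is the continuous version of the law of $X_R$ given the boundary condition $z$.

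**Theorem 1** *Assume (H). For every integer $K$, every bounded Borel function $g$ on $S^R$ and every $\varepsilon>0$, as $n\to\infty$,*
$$\sup_{x\in S^R}\mathbb P\big(\tau(x)\le K\big)\to0,\qquad \sup_{x\in S^R}\mathbb P\big(|\pi_x(g)-\mu(g)|>\varepsilon\big)\to0 .$$

Here the number of sweeps tends to infinity before the sample size does. The next result holds for all orbits at once, including those whose starting point depends on the sample.

**Theorem 2** *Assume (H) and let $g$ be a bounded Borel function.*

*(a) There is a constant $C$ such that, with probability tending to one,*
$$\Big|\frac1k\sum_{i<k}g(\Phi^ix)-\mu(g)\Big|\le C\sqrt{\frac{\log n}{\min(k,n^{1/(4v)})}}$$
*for all $x$ and $k$ such that $x,\Phi x,\dots,\Phi^{k-1}x$ are distinct.*

*(b) For every $\varepsilon>0$,*
$$\lim_{K\to\infty}\limsup_{n\to\infty}\ \mathbb P\big(\exists x:\ \tau(x)\ge K,\ |\pi_x(g)-\mu(g)|>\varepsilon\big)=0 .$$

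### 2.3 Fixed points and short cycles

For a Borel set $B\subset(S^R)^k$ invariant under cyclic shifts, let $N_n(B)$ be the number of cycles of minimal period $k$ that belong to $B$. Set
$$\nu(B)=\frac1k\int_B p(x^0,x^1)\,p(x^1,x^2)\cdots p(x^{k-1},x^0)\,dx^0\cdots dx^{k-1}.$$
This is the loop measure of the exact Gibbs sampler, in the sense of [9].

**Theorem 3** *Assume (H). If $B_1,\dots,B_J$ are disjoint sets of this form, possibly with different periods, then $N_n(B_1),\dots,N_n(B_J)$ converge in law to independent Poisson variables with means $\nu(B_1),\dots,\nu(B_J)$. In particular, the fixed points of $\Phi$ converge to a Poisson process with intensity*
$$\prod_{t\in R}f(x_t\mid x_{t+\mathcal N})\,dx. \tag{2.1}$$

The density (2.1) is Besag's pseudo-likelihood [1]. If $\lambda$ is its integral, the algorithm has no fixed point at all with limiting probability $e^{-\lambda}$. For an i.i.d. sample this equals $e^{-1}$.

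When fixed points exist, they need not have the right law. For two pixels, (2.1) equals $\mu(x_1,x_2)^2/(\mu_1(x_1)\mu_2(x_2))$, where $\mu_1,\mu_2$ are the marginal densities. The interaction is therefore doubled.

Theorem 3 shows that the suprema in Theorem 1 cannot be moved inside the probabilities. It also shows that we must prevent an orbit from falling into a short cycle at a very late time. This is the main difficulty.

**Theorem 4** *Assume (H) and fix $\tau\ge1$. Let $H_n$ be the largest number of sweeps taken by an image to reach its cycle, among the images whose cycle has period $\tau$, with $H_n=0$ if there is none. Then $(H_n)$ is tight.*

These results concern the single-scale algorithm. We obtain no rate in Theorem 1, and we do not determine the order of $\tau(x)$. The small parameter in the proofs is $n^{-1/v}$, so with large neighborhoods, usual samples may be far from the asymptotic regime.

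## 3 Annex

### 3.1 Notations and two lemmas

The constants $c,C$ never depend on $n$ or $I$. Set
$$\rho=n^{-1/v},\qquad r=\rho\log n .$$
Choose $\kappa$ with $\kappa\le f\le\kappa^{-1}$. By the chain rule, any $\ell$ variables of the field have a conditional density between $\kappa^\ell$ and $\kappa^{-\ell}$, given any set of other variables. We use this constantly. In particular the labels are a.s. distinct.

Distances in $\mathbb Z^2$ are taken in the supremum norm. The *window* of an address $a$ is the ball of radius $q$ around it. Its *collar* is the set of sites at distance in $(q,3q]$ from $a$. A patch $Y_u$, $u\ne a$, that meets the window of $a$ also meets its collar. Addresses are *spread* if they are pairwise more than $4q$ apart; their collars then avoid all their windows.

The set $I$ contains $cn$ addresses with disjoint windows. Hence, even conditionally on a bounded number of sites,
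$$\mathbb P(\text{no patch is within }G\rho\text{ of }y)\le e^{-cG^v},\qquad y\in S^{\mathcal N}. \tag{3.1}$$
Let $\Omega_n$ be the event that every point of $S^{\mathcal N}$ is within $r$ of a patch. By (3.1) and a covering argument, $\mathbb P(\Omega_n^c)$ decays faster than any power of $n$. It is thus negligible in all polynomial counts below.

For $A\subset I$, let $\bar A$ be the union of its windows. Link the points of $A$ at distance at most $4q$, and let $\chi$ be the number of resulting clusters. Then
$$|\bar A|-|A|\ge v\chi,\quad\text{with strict inequality if $A$ is not spread.} \tag{3.2}$$
Indeed, suppose that a cluster meets $a$ rows and $b$ columns. Horizontal dilation adds at least $2qa$ sites, and vertical dilation then adds at least $2q(b+2q)$. The sum is $v$ if $a=b=1$ and is larger otherwise.

A *step* is a pair $e=(t,i)$ formed by a site of $R$ and a sweep number. Put $\hat\jmath=(j,0)$ if $j\prec0$ and $\hat\jmath=(j,-1)$ if $j\succ0$. When $t+j\in R$, the step $e+\hat\jmath$ is the *$j$-parent* of $e$. Coordinate $j$ of the query $y_e$ is the value written at this parent, or $z_{t+j}$ if $t+j\notin R$. We write $s_e$ for the selected address and $x^i$ for the image after sweep $i$.

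A *chain* is a sequence of steps, each a parent of the next. Since $d\ge2$, every step has a parent and a child. Two moves to a parent in opposite directions lose exactly one sweep. Therefore every step of sweep $i-d$ is joined to every step of sweep $i$ by a chain of length at most $3d$.

Let $Z\subset S$ be a deterministic set of bounded size containing the boundary values. Unless otherwise stated, it contains nothing else. We say that:

- $A$ is *closed* if the value at each site of $\bar A\setminus A$ is within $2r$ of $Z\cup\{X_a:a\in A\}$;
- $a\in A$ is *exceptional* if it is within $4q$ of another point of $A$, or if $X_a$ is within $5r$ of $Z$ or of the label of another point of $A$;
- $A$ is *clean* if it has no exceptional point and no collar value within $5r$ of $Z\cup\{X_a:a\in A\}$.

**Lemma 1** *Among the sets of size at most $\sqrt{\log n}$, the expected number of closed sets is at most $n^{o(1)}$. The expected number of closed sets that are not clean is at most $\rho\,n^{o(1)}$. Both bounds are uniform in $Z$.*

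**Proof of Lemma 1** There are at most $n^\chi(C\ell)^\ell$ sets of size $\ell$ with $\chi$ clusters. Given its labels, such a set is closed with probability at most $(C\ell r)^{|\bar A|-|A|}$. By (3.2), the total is at most $(C\ell\log n)^{C\ell}=n^{o(1)}$, and sets that are not spread gain a factor $C\ell r$. For a spread set, a coincidence involving a label or a collar value has probability at most $C\ell^2r$. It does not involve $\bar A\setminus A$, so the two bounds multiply. □

Consider an orbit whose initial image consists of labels, so that sweep $0$ also has addresses. A step is *regular* if its address is not exceptional and is used by no other step of the sweeps under consideration.

**Lemma 2** *The following holds on $\Omega_n$, where $A$ is the set of all the addresses involved.*

*(a) Let $(t,i)$ and $(t',i')$ be steps of two orbits, possibly equal, with the same address and with $i,i'>d$. If the sweeps $i-d,\dots,i$ of the first orbit have no exceptional address, then $t=t'$ and $x^{i-d}=x'^{\,i'-d}$.*

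*(b) If $x^0,\dots,x^{k-1}$ are distinct and the sweeps $0,\dots,k$ have at most $K$ exceptional addresses, then all but $C(K)$ of their steps are regular.*

**Proof of Lemma 2** (a) Two steps with the same address have queries within $2r$ of each other. If the first has a $j$-parent with a non exceptional address, the second must therefore have a $j$-parent with the same address. Following chains to all the sites of $R$ gives $R+t'-t\subset R$, so $t=t'$. Following chains back to sweep $i-d$ gives the equality of the images.

(b) The address of a step determines the value of each parent up to $r$. This leaves at most $K+1$ choices in $A$ for the address of that parent. Hence the site and the address of a step of sweep $i>d$ determine $x^{i-d}$ up to boundedly many choices. The images being distinct, each address is used a bounded number of times.

So only boundedly many steps use an exceptional address or an address of the sweeps $0,\dots,d$. Remove the sweeps containing these steps, and the $d$ sweeps following each of them. By (a), all the remaining steps are regular. □

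### 3.2 Proof of Theorem 3

Let $B_1,\dots,B_J$ be shift invariant sets, not necessarily disjoint, with periods $k_1,\dots,k_J$. Let $N$ count the ordered $J$-tuples of distinct cycles, the $i$-th lying in $B_i$, each with a marked starting image. By the method of factorial moments, it suffices to prove that
$$\mathbb EN\to\prod_i k_i\,\nu(B_i).$$

Let $V$ be the disjoint union of the sets of steps $R\times\mathbb Z/k_i\mathbb Z$. Put $\ell=|V|$ and $B=\prod B_i\subset S^V$. For later use, we allow $\ell\le\sqrt{\log n}$ with $J$ fixed.

On $\Omega_n$, the addresses of a tuple of cycles form a closed set. If this set is clean, Lemma 2(a) shows that distinct steps have distinct addresses. Each set carries at most $\ell^\ell$ address maps. By Lemma 1 we may therefore count only the spread maps $\mathbf s\in I^V$, with an expected error of at most $\rho n^{o(1)}$.

We now use a formula of Kac–Rice type. A vector $\xi\in S^V$ defines queries $y_e(\xi)$. Let $\mathcal E(\mathbf s,\xi)$ be the event that, for each $e$, the query $y_e(\xi)$ selects $s_e$ and is within $r$ of $Y_{s_e}$. Let $X^{\mathbf s,\xi}$ be the field in which each $X_{s_e}$ is replaced by $\xi_e$. The labels at spread addresses are independent given the other variables, so the expected count is
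$$\sum_{\mathbf s}\int_B\mathbb E\Big[\prod_e f(\xi_e\mid Y_{s_e})\,\mathbb 1\{X^{\mathbf s,\xi}\in\mathcal E(\mathbf s,\xi)\}\Big]d\xi .$$

Every patch altered by this replacement meets a collar. So replacing $X^{\mathbf s,\xi}$ by $X$ changes the indicator only if two things happen: each $Y_{s_e}$ is within $r$ of $y_e(\xi)$, and some collar value is within $r$ of a query coordinate. The total error is at most
$$n^\ell(Cr^v)^\ell\,\ell^2r\le\rho n^{o(1)}.$$

For fixed $\xi$, the events $\{X\in\mathcal E(\mathbf s,\xi)\}$ are disjoint. Let $\beta_n(\xi)\le1$ be the probability of their union. Since $f$ is Lipschitz and positive,
$$\mathbb EN=(1+O(\ell r))\int_B\beta_n(\xi)\prod_ef(\xi_e\mid y_e(\xi))\,d\xi+O(\rho n^{o(1)}). \tag{3.3}$$

Now fix $\ell$. For almost every $\xi$ the queries are distinct, because $e\mapsto e+\hat\jmath$ is injective. For large $n$, no patch is then within $r$ of two of them. Two different patches involve at least $v+1$ sites. So the probability that two addresses at distance at most $4q$ both have patches within $r$ of a query is $O(nr^{v+1})\to0$. Hence $\beta_n(\xi)\to1$.

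The product in (3.3) is the product of the densities $p$ around the cycles. Dominated convergence gives the result. □

### 3.3 Proof of Theorem 2

Put $L=\lfloor n^{1/(4v)}\rfloor$. Fix initial addresses $\sigma\in I^R$ and run $L$ sweeps from their labels. We stop if a query has no patch within $r$, which does not happen on $\Omega_n$.

Number the steps $m=1,2,\dots$ in time. Let $D_m$ consist of the initial addresses and the windows of $s_1,\dots,s_m$. Let $\mathcal F_m$ be generated by $s_1,\dots,s_m$ and the values on $D_m$.

**Lemma 3** *Given $\mathcal F_m$, any $\ell$ variables outside $D_m$ have a joint density at most $C^\ell$. On $\{s_m\notin D_{m-1}\}$, the law of $X_{s_m}$ given $\mathcal F_{m-1}$, $s_m$ and $Y_{s_m}$ is within $CLr$ of $f(\cdot\mid y_m)$ in total variation.*

**Proof of Lemma 3** Fix a possible sequence $s_1,\dots,s_m$. Let $u\notin D_m$, or let $u=s_m\notin D_{m-1}$. Fix all the variables except $X_u$, and suppose that some value of $X_u$ produces this sequence.

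Then every value farther than $r$ from all the coordinates of $y_1,\dots,y_m$ also produces it. Indeed, the selected patches do not contain $u$, and the patches containing $u$ are too far from the queries to be selected.

Thus $X_u$ has the law $f(\cdot\mid Y_u)$ conditioned on a set whose complement has length at most $2vmr$. The first claim follows by averaging and the chain rule. The second follows by averaging and the Lipschitz property. □

**Lemma 4** *There is a constant $K$ such that, with probability $1-O(1/n)$, for every $\sigma$ the first $L$ sweeps have at most $K$ exceptional addresses.*

**Proof of Lemma 4** Call step $m$ *open* if $s_m+\mathcal N\not\subset D_{m-1}$. We distinguish two types of accident:

1. The step is open and $s_m$ is within $4q$ of an earlier address.
2. We have $s_m\notin D_{m-1}$, and $X_{s_m}$ is within $5r$ of $Z$ or of an earlier label.

For the first type there are $O(L)$ candidate addresses, and each requires an unrevealed value to fall within $r$ of a known one. By Lemma 3, each type has conditional probability at most $CLr$. Hence $K_0$ accidents occur with probability at most $(CL^2r)^{K_0}$. This is $O(n^{-d-1})$ for a suitable constant $K_0$, which allows a union bound over $\sigma$. Assume from now on that there are fewer than $K_0$ accidents.

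Let $O$ consist of the initial addresses and the addresses of open steps. Let $O^*\subset O$ consist of the initial addresses and those of accidents of the first type. If two points of $O$ are within $4q$ of each other, one of them lies in $O^*$.

A step that is not open reveals at most its center. Two centers first revealed in this way cannot be neighbors, so the neighbors of such a center all lie in $\bar O$. It follows that each address $a\notin O$ is within $q$ of a site $u\notin O$ with $u+\mathcal N\subset\bar O$. No single window of $O$ covers $u+\mathcal N$, so two points of $O$ are within $2q$ of $u$. Hence $a$ is within $3q$ of $O^*$.

Consequently, every address lying within $4q$ of another one is within $7q$ of $O^*$, and there are boundedly many of these. Every other non initial address is unrevealed when it is first used. So, apart from a bounded number $K_1$ of addresses, the labels are more than $5r$ from each other and from $Z$. Each of the $K_1$ remaining labels is within $5r$ of at most two of these. We may take $K=3K_1$. □

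By Lemmas 2(b) and 4, there is a constant $C_1$ such that, with probability tending to one,
$$\text{for all }\sigma\text{ and }k\le L\text{ with }x^0,\dots,x^{k-1}\text{ distinct, at most }C_1\text{ steps of the sweeps }0,\dots,k\text{ are not regular.} \tag{3.4}$$

*Part (a).* Since $p$ is bounded below, the equation $h-Ph=g-\mu(g)$ has a bounded solution. Write $P=\Gamma_1\cdots\Gamma_d$ as a product of one site updates, and put $h_a=\Gamma_{a+1}\cdots\Gamma_dh$. If step $m$ updates the $a$-th site, set
$$U_m=h_a(\text{image after the step})-h_{a-1}(\text{image before the step}).$$
This variable would be centered if the new value had law $f(\cdot\mid y_m)$. The sum of the $U_m$ over sweep $i$ is $h(x^i)-Ph(x^{i-1})$.

Let $M_k=\sum_{m\le kd}U_m\mathbb 1\{s_m\notin D_{m-1}\}$. By Lemma 3 its total conditional bias is at most $CL^2r\le1$. Azuma's inequality gives
$$\mathbb P(|M_k|>u+1)\le2e^{-cu^2/k},\qquad k\le L. \tag{3.5}$$
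Regular steps satisfy $s_m\notin D_{m-1}$. So, in the situation of (3.4),
$$\Big|\sum_{i<k}\big(g(x^i)-\mu(g)\big)-M_k\Big|\le C. \tag{3.6}$$

Take $u=C\sqrt{k\log n}$ in (3.5), and a union bound over $\sigma$ and $k\le L$. Longer orbits are cut into pieces with lengths between $L/3$ and $L$. An arbitrary initial image consists of labels after one sweep. This proves (a).

*Part (b).* Call a cycle *bad* if its average of $g$ differs from $\mu(g)$ by more than $\varepsilon$. Part (a) excludes bad cycles of period $k>\log^2n$.

Suppose that $kd\le\sqrt{\log n}$. Apply (3.3) with $J=1$, bound the closing factor $p(x^{k-1},x^0)$ by $\kappa^{-d}$, and use Azuma's inequality for the exact Gibbs sampler. The expected number of bad cycles of period $k$ is at most $Ce^{-c\varepsilon^2k}+\rho n^{o(1)}$. The sum over $k\ge K$ in this range has the required double limit.

Finally, suppose that $\sqrt{\log n}/d<k\le\log^2n$. By (3.4), a bad cycle has a sweep consisting of regular steps. Start the cycle from the addresses $\sigma$ of that sweep. Then (3.6) gives $|M_{k-1}|\ge\varepsilon k/2$.

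After $k-1$ sweeps, the $d$ patches at $\sigma$ are disjoint and unrevealed. For the cycle to close, each must lie within $r$ of a query determined by $x^{k-1}$ and $x^0$. By Lemma 3 and (3.5), the total probability is at most
$$\sum_k n^d(Cr)^{vd}\,e^{-c\varepsilon^2k}\le C_\varepsilon(\log n)^{vd}\,e^{-c\varepsilon^2\sqrt{\log n}}\to0.\qquad□$$

## 4 Some tools for the consistency: coalescence of the orbits

The exploration of Section 3 cannot follow an orbit until it closes. We study instead the set of images that can still occur after $k$ sweeps. For a suitable integer $w$, we show that its expected size is $\varepsilon_k\rho^{-w}$ with $\varepsilon_k\to0$. We also show that entering a short cycle costs a factor $\rho^w$. Theorem 4 follows because the two exponents agree.

### 4.1 A minimal cut and a counting lemma

Let $F\subset R\times\mathbb Z$ be a set of minimal size meeting every bi-infinite chain, and put $w=|F|$. Then $1\le w\le d$. After a time shift, $F$ lies in the sweeps $-l_0,\dots,0$.

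Let $W$ be the set of steps outside $F$ all of whose infinite backward chains meet $F$. It has the following properties:

- It contains all the sweeps $i\ge1$, and no step before sweep $-l_0$.
- The parents of a step of $W$ lie in $W\cup F$.
- Every step outside $W$ has a parent outside $W\cup F$. For a step of $F$, this follows from minimality.

A *cut run* of length $k\ge1$ is obtained by placing arbitrary *inputs* from $S$ on $F$ and applying the algorithm to the steps of $W$ up to sweep $k$. Let $\mathcal J_k$ be the set of final images of such runs. Then
$$\mathcal J_{k+1}=\Phi(\mathcal J_k),\qquad \Phi^{k+l_0+1}(S^R)\subset\mathcal J_k,\qquad \mathcal J_k\subset\mathcal J_1\ \text{ for }k\ge l_0+3. \tag{4.1}$$

A run may use the same coincidence of labels at several steps, so the cost of an event cannot simply be read off a cut. We compare the algorithm with a linear rule
$$\phi_e=\sum_{j\in\mathcal N}\Lambda_j\phi_{e+\hat\jmath}, \tag{4.2}$$
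with values in a finite dimensional space $\mathbb V$ and zero boundary values. We write $\phi^i$ for the restriction of $\phi$ to sweep $i$. The use of generic coefficients to turn a cut into a rank comes from network coding [8]. Minimal cuts for systems that reuse a function are studied in [13].

**Lemma 5** *For all $k,\tau\ge1$, one can choose $\mathbb V$ and $(\Lambda_j)$ so that the maps sending the inputs on $F$ to $\phi^k$ and to $\phi^{k+\tau}-\phi^k$ are both injective.*

**Proof of Lemma 5** By Menger's theorem, there are $w$ disjoint chains from sweep $-l_0-1$ to sweep $k$. Each meets $F$ exactly once and stays in $W$ afterwards.

Consider the scalar recursion with a separate coefficient for each step and each direction. The map from the inputs to sweep $k$ is injective when the coefficients are one along these chains and zero elsewhere. Hence it is injective for generic coefficients.

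Let $\mathbb T=(\mathbb Z/b\mathbb Z)^3$, with $b$ so large that the steps involved are distinct modulo $b$. Put $\mathbb V=\mathbb R^{\mathbb T}$ and $(\Lambda_j\phi)(u)=\lambda_j(u)\phi(u+\hat\jmath)$. For each $u\in\mathbb T$, the numbers $\phi_e(e+u)$ satisfy the scalar recursion with coefficients $\lambda_j(e+u)$. Thus (4.2) is a direct sum of finitely many scalar recursions, and the first map is injective for generic $\lambda$.

Finally, multiply $\Lambda_j$ by $\theta>0$ for all $j\succ0$. The solutions become $\theta^i\phi_{(t,i)}$, and the second map becomes $\theta^k(\theta^\tau\phi^{k+\tau}-\phi^k)$. It is injective for small $\theta$. □

A *scheme* is a fixed finite family of runs, with some prescribed equalities between addresses. Each run is either a cut run or an ordinary run whose inputs form sweep $0$. The *dimension* $\Delta$ of the scheme is the dimension of the space of solutions of (4.2) satisfying the same equalities, divided by $\dim\mathbb V$. Any choice of $(\Lambda_j)$ may be used. Lemma 5 gives the following values.

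| Scheme | $\Delta$ |
|---|---|
| one cut run | $w$ |
| two unrelated cut runs | $2w$ |
| three cut runs of equal length with the same final image | $w$ |
| one cut run with $x^k=x^{k+\tau}$ | $0$ |
| one ordinary run with $x^k=x^{k+\tau}$ | at most $d-w$ |

For the last line, apply Lemma 5 with $k+1$. Its second map factors through sweep $1$, so the map from that sweep has rank at least $w\dim\mathbb V$.

The *error* of a family of runs is the largest of the distances $\|Y_{s_e}-y_e\|$. For an address map $\mathbf s=(s_e)$, we denote by $A$ its range and by $\chi$ the number of clusters of $A$. There are $O(n^\chi)$ address maps with $\chi$ clusters.

**Lemma 6** *(a) For a scheme of dimension $\Delta$ and an integer $G\ge1$, the expected number of address maps produced by some inputs with error in $[(G-1)\rho,G\rho)$ is at most*
$$CG^Ce^{-cG^v}\rho^{-\Delta}.$$
*Suppose we also require a patch disjoint from $\bar A$ to lie within $\delta\rho$ of a given function of the labels. Then the bound gains a factor $\delta^v$.*

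*(b) Fix $k,\tau,G$. Let $x$ be an image whose coordinates are more than $5r$ from each other and from the boundary values. Let $\mathbf s$ be an address map whose sweeps $k$ and $k+\tau$ coincide. Given the field outside $\bar A$, the probability that the run from $x$ produces $\mathbf s$ with error at most $G\rho$ is at most $Cn^{-\chi}\rho^w$, for large $n$.*

**Proof of Lemma 6** Associate a graph with $\mathbf s$. Its vertices are the sites of $\bar A$, the inputs, and one ground vertex. For each $e$ and $j$, join the site $s_e+j$ to the source of coordinate $j$ of $y_e$. This source is the site $s_{e+\hat\jmath}$, an input, or the ground in the case of a boundary value. Let $Q$ count the components not containing the ground, and let $Q_0$ count those containing neither the ground nor an input. We claim that
$$Q-|A|\le\Delta. \tag{4.3}$$

Assign an unknown vector of $\mathbb V$ to each of the $Q$ components, and zero to the ground component. For each $a\in A$, impose $\phi(a)=\sum_j\Lambda_j\phi(a+j)$. The solutions form a space of dimension at least $(Q-|A|)\dim\mathbb V$. Setting $\phi_e=\phi(s_e)$ gives a solution of (4.2) with the prescribed equalities. This correspondence is injective, since every component contains an address, an input or the ground. This proves (4.3).

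Fix the inputs. If the error is at most $\epsilon$, the values at the two ends of each edge differ by at most $\epsilon$. Using a spanning forest, we see that these constraints have probability at most
$$(C\epsilon)^{|\bar A|-Q_0}, \tag{4.4}$$
given the field outside $\bar A$.

(a) Round the inputs to a grid of mesh $\rho/\sqrt v$, which moves each query by at most $\rho$. Inputs in the same component are within $CG\rho$ of each other, or of a boundary value in the case of the ground component. So at most $CG^C\rho^{-(Q-Q_0)}$ grid points are possible.

For each of them, apply (4.4) with $\epsilon=(G+1)\rho$. Moreover, one of the rounded queries has no patch closer than $(G-2)\rho$. By (3.1), this has conditional probability at most $Ce^{-cG^v}$. By (3.2) and (4.3), the resulting power of $\rho$ is
$$n^\chi\rho^{|\bar A|-Q}\le\rho^{|A|-Q}\le\rho^{-\Delta}.$$
For the additional requirement, sum over the extra patch and condition on it before applying (3.1). This contributes $Cn(\delta\rho)^v=C\delta^v$.

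(b) Since $G\rho=o(r)$, the event is empty unless the $d$ inputs lie in distinct components, none containing the ground. In that case $Q_0=Q-d\le|A|-w$, by (4.3) and the table. The exponent in (4.4) is then at least $v\chi+w$. □

### 4.2 Decay of the set of images

**Lemma 7** *Let $\varepsilon_k=\limsup_{n}\sup_{|I|=n}\rho^w\,\mathbb E|\mathcal J_k|$. Then $\varepsilon_k\to0$ as $k\to\infty$.*

**Proof of Lemma 7** Put $u_k=\rho^w\mathbb E|\mathcal J_k|$ and $T=l_0+2$. The sequence $(u_k)$ is nonincreasing, and $u_1\le C$ by Lemma 6(a). It suffices to find, for each $\varepsilon>0$, a number $\gamma>0$ independent of $k$ such that
$$u_k\ge\varepsilon\ \Longrightarrow\ u_{k+T}\le u_k-\gamma \tag{4.5}$$
for each fixed $k\ge l_0+3$ and all large $n$, uniformly in $I$.

Let $b_i$ be the sizes of the fibers of $\Phi^T$ on $\mathcal J_k$. Let $N_2=\sum b_i(b_i-1)$ be the number of ordered pairs of distinct images that merge. We have $\sum(b_i-1)=|\mathcal J_k|-|\mathcal J_{k+T}|$.

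Since $\mathcal J_k\subset\mathcal J_1$, Lemma 6(a) for three cut runs of length $T+1$ gives $\mathbb E\sum b_i^3\le C\rho^{-w}$, with $C$ independent of $k$. By the Cauchy–Schwarz inequality,
$$(\rho^w\,\mathbb EN_2)^2\le C(u_k-u_{k+T}). \tag{4.6}$$
We bound $\mathbb EN_2$ from below by inserting into the sample patches that make two given images merge.

*Step 1: a planned merger.* Take two copies of the steps of the $T$ sweeps $-l_0,\dots,1$ and identify them along $W$. Call the resulting set $E$. Place images $x$ and $x'$ before the first and the second copy.

Let $\zeta\in S^E$ take equal values on the two copies of each step of $F$. Its free coordinates are independent, uniform, and independent of $X$. Then $(x,x',\zeta)$ defines a *planned query* $y_e$ for each $e\in E$. This is unambiguous on $W$, whose parents lie in $W\cup F$.

*Step 2: most plans meet no obstacle.* Call a pair of cut runs *proper* if the following conditions hold:

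- The addresses of all its steps are spread.
- The values at its inputs and steps are more than $3r$ from each other and from the boundary values.
- Its collar values are more than $3r$ from all these values, including the boundary values.

For a fixed length, the expected number of address maps produced by improper pairs is at most $\rho^{1-2w}n^{o(1)}$. To see this, round the inputs as in Lemma 6 and add them to $Z$, so that the address set is closed on $\Omega_n$. A fraction $O(r)$ of the grid points have an input within $5r$ of another input or of a boundary value. For these we use the first bound of Lemma 1.

For the other grid points, the second bound of Lemma 1 lets us assume that the address set is clean. Then no two steps share an address. Indeed, the earliest step sharing its address would have a parent that also shares its address. So the pair is proper.

For each $(x,x')\in\mathcal J_k^2$, choose a pair of cut runs of length $k$ producing it, called its *witness*. Say that $(x,x',\zeta)$ is *good* if:

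1. the witness is proper;
2. the free coordinates of $\zeta$ are more than $3r$ from each other, from the boundary values, and from the values and collar values of the witness;
3. no patch is within $4\delta\rho$ of a planned query.

Under conditions 1 and 2, the planned queries are more than $3r$ from each other and from the queries of the witness. Indeed, two closer queries would have their parents at the same positions, so they would belong to the two copies of one step outside $W$. But such a step has a parent outside $W\cup F$, where the two copies carry separated values.

We claim that
$$\mathbb E\sum_{(x,x')\in\mathcal J_k^2}\mathbb P_\zeta\big((x,x',\zeta)\text{ is not good}\big)\le(C\delta^v+o(1))\rho^{-2w}, \tag{4.7}$$
with $C$ independent of $k$. Condition 1 has been treated, and condition 2 fails with probability $O(r)$.

For condition 3, use $\mathcal J_k\subset\mathcal J_1$ and take witnesses of length one. We may assume that they also satisfy conditions 1 and 2. A patch meeting one of their windows is either a selected patch or contains a collar value. In both cases it is more than $r$ from every planned query. The other patches are covered by the last assertion of Lemma 6(a), with $\Delta=2w$. This proves (4.7).

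*Step 3: inserting the merger.* Fix $\mathbf s\in I^E$ with points more than $6q$ apart. Redraw all the variables within $3q$ of these points from their conditional law. The resulting field $X'$ has the law of $X$.

Suppose that $\Omega_n$ holds and that $(x,x',\zeta)$ is good for $X$, with a witness more than $4q$ from $\mathbf s$. Require the following of $X'$:

- $X'_{s_e}=\zeta_e$, except on the second copy of $F$, where $|X'_{s_e}-\zeta_e|\le\delta\rho/\sqrt v$.
- $\|Y'_{s_e}-y_e\|\le\delta\rho$ for all $e\in E$.
- The new collar values are more than $2r$ from all the coordinates of the planned queries and of the queries of the witness.

Every altered patch is more than $r$ from the queries of the witness, whose own windows are unchanged. So $x$ and $x'$ still belong to $\mathcal J_k$ for the field $X'$.

Now run $T$ sweeps from $x$ and from $x'$. By induction, the actual query at $e$ is within $\delta\rho$ of $y_e$. The patch at $s_e$ is within $2\delta\rho$ of it, and all other patches are more than $3\delta\rho$ away. Hence $s_e$ is selected. The last sweep lies in $W$, so the two orbits merge.

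Integrate over $\zeta$, which represents the free new labels. By the lower bound on conditional densities, the probability of this construction given $X$ is at least
$$c(\delta\rho)^{v|E|+w}\,\mathbb P_\zeta\big((x,x',\zeta)\text{ is good}\big).$$
For each witness, at least $n^{|E|}/2$ maps $\mathbf s$ are allowed. A merging pair determines its own address map, so the expected counts for different $\mathbf s$ may be added. Using (4.7) and $\mathbb E|\mathcal J_k|^2\ge u_k^2\rho^{-2w}$, we get
$$\rho^w\,\mathbb EN_2\ge c\,\delta^{v|E|+w}\big(u_k^2-C\delta^v-o(1)\big).$$
Choose $\delta$ with $C\delta^v\le\varepsilon^2/2$. Together with (4.6), this proves (4.5). □

### 4.3 Proof of Theorem 4

Fix $\eta>0$ and let $C_1$ be as in (3.4). We choose integers $1=a_0<a_1<\dots<a_{C_1+1}=K$ inductively below.

If $H_n>K$, some orbit starting from labels first reaches a cycle of period $\tau$ at sweep $K$. Then $x^0,\dots,x^{K+\tau-1}$ are distinct and $x^{K+\tau}=x^K$. By (3.4), there is an $i\le C_1$ such that all the steps of the sweeps in $(K-a_{i+1},K-a_i]$ are regular. We bound the probability of this event for each $i$.

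Put $x=x^{K-a_i}$, and let $\mathbf s$ be the address map of the following $a_i+\tau$ sweeps. These sweeps belong to a cut run that closes, which is a scheme of dimension zero. By Lemma 6(a), there is a constant $G_i$, depending on $a_i$, $\tau$ and $\eta$, such that all such runs have error at most $G_i\rho$, except on an event of probability $\eta$.

Let $I_{\mathbf s}$ be the set of addresses more than $2q$ from the range $A$ of $\mathbf s$. The regular steps select addresses in $I_{\mathbf s}$, so they are also steps of the algorithm with sample $I_{\mathbf s}$. By (4.1),
$$x\in\mathcal J_{k_i}(I_{\mathbf s}),\qquad k_i=a_{i+1}-a_i-l_0-1 .$$
This set depends only on the field outside $\bar A$, and $|I_{\mathbf s}|=n-O(1)$.

By regularity, $x$ satisfies the separation condition of Lemma 6(b). The remaining probability is therefore at most
$$\sum_{\mathbf s}Cn^{-\chi}\rho^w\,\mathbb E|\mathcal J_{k_i}(I_{\mathbf s})|\le C(a_i,\tau,G_i)\,(\varepsilon_{k_i}+o(1)).$$
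By Lemma 7, we can choose $a_{i+1}$ so that $k_i\ge1$ and this bound is at most $\eta+o(1)$. We conclude that
$$\limsup_n\mathbb P(H_n>K)\le2(C_1+1)\eta .$$
Since $C_1$ does not depend on $\eta$, the sequence $(H_n)$ is tight. □

### 4.4 Proof of Theorem 1

Fix $x\in S^R$ and add its coordinates to $Z$. For fixed $k$, the addresses of the sweeps $1,\dots,k$ form a closed set on $\Omega_n$. By Lemma 1, this set is clean with probability tending to one, uniformly in $x$.

In that case $x^1,\dots,x^k$ are distinct. Indeed, suppose that $x^i=x^{i'}$ with $1\le i<i'\le k$. As in Lemma 2, the equality of addresses propagates backwards along two parallel chains. When the first chain reaches sweep $0$, the second carries a label within $2r$ of a coordinate of $x$. This is impossible for a clean set.

Fix $K$ and $\eta>0$. By Theorem 4, there is an integer $H$ such that, with probability at least $1-\eta$ for large $n$, every orbit with period at most $K$ reaches its cycle within $H$ sweeps. Such an orbit has a repetition among $x^1,\dots,x^{H+K+1}$. Hence
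$$\limsup_n\ \sup_x\mathbb P(\tau(x)\le K)\le\eta,$$
which proves the first assertion. The second follows from the first and Theorem 2(b). □
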